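\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill \rule{7pt}{7pt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Two-sided Link Group Strategyproofness in Constrained Rationing:
The Best Shares a Symmetric Mechanism Can Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
In the rationing model of Bochet et al.~\cite{bims12}, suppliers and demanders
trade without money along the links of a bipartite graph, and the links are
private information. When all peaks equal one, this is the random matching
model of Bogomolnaia and Moulin~\cite{bm04}. The egalitarian mechanism for
these problems is peak group strategyproof~\cite{cs11}, but a coalition drawn
from both sides of the market can make all its members strictly better off by
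misreporting links. We ask how much of the egalitarian allocation must be given
up to rule out all such deviations. Agents may hide links or invent them. A
transfer assigned to an invented link is not carried out, and it costs the agent
who lied $c\ge 0$ per unit.

For known peaks we give a symmetric mechanism that is link group strategyproof
against all coalitions. Even when lying is free, it moves at least half of the
maximum flow and gives every agent at least half of her egalitarian share, where
shares are equalized as fractions of the peaks. For $0\le c\le 1$ the factor is
$\rho_c=c^{-c}\left(\frac{1+c}{2}\right)^{1+c}$. No link group strategyproof
mechanism that is anonymous and treats the two sides alike can guarantee a
larger fraction of the shares; indeed we find the best guarantee for each
rational value of the share. For private peaks there is a sharp threshold. If
$c\ge 1$, the egalitarian mechanism of Bochet et al.\ is group strategyproof in
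peaks and links together. If $c<1$ and each side has at least three agents, no
anonymous, peak strategyproof and link group strategyproof mechanism guarantees
any positive fraction of the maximum flow.
\end{abstract}

\newpage

\section{Introduction}

Bochet et al.~\cite{bims12} consider a market for a single commodity in which
prices play no role. Every supplier and every demander has an ideal volume of
trade, her {\em peak}, and two agents can trade only if each accepts the other.
A clearinghouse collects the peaks and the lists of acceptable partners, and
chooses a flow in the resulting bipartite graph. Their {\em egalitarian}
mechanism chooses a maximum flow that treats the rationed agents as equally as
possible. It extends the uniform rule of Sprumont~\cite{spr91}. With unit peaks
a flow is a lottery over matchings, and the mechanism is the egalitarian
solution of Bogomolnaia and Moulin~\cite{bm04}.

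The mechanism resists many forms of collusion. Bogomolnaia and
Moulin~\cite{bm04} show that, with unit peaks, no coalition from one side of the
market can profit by misreporting links. Chandramouli and
Sethuraman~\cite{cs11} show that no coalition at all can profit by misreporting
peaks. Both papers also point out where these guarantees end: suppliers and
demanders who misreport their links {\em together} can all gain. In the example
of \S\ref{s:model}, some suppliers pretend to accept a demander in order to draw
her away from the demanders she competes with, and those demanders return the
favor. The example defeats every efficient and anonymous mechanism. So a fair
clearinghouse that is proof against two-sided collusion has to forgo some trade.
To our knowledge, it was not known whether it can keep even a constant fraction.

Our main result determines exactly what a symmetric mechanism can promise each
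agent. We assume that a transfer assigned to an invented link falls through, and
that an agent bears a cost $c\ge0$ for each unit she is assigned with a partner
she does not accept. Thus $c=0$ describes agents who simply count their genuine
trades, and a large $c$ approximates the model in which links can only be
hidden. A coalition manipulates if all its members strictly gain. For
$0\le c\le 1$ put
\begin{equation}
\label{eq:g}
K_c=\frac{(1+c)^{1+c}}{c^{\,c}},\qquad
g_c(\lambda)=
\begin{cases}
\lambda, & 0\le\lambda\le c,\\[2pt]
K_c\left(\dfrac{\lambda}{1+\lambda}\right)^{1+c}, & c\le\lambda\le 1,
\end{cases}
\qquad \rho_c=g_c(1),
\end{equation}
where $0^0=1$. In particular $g_0(\lambda)=\lambda/(1+\lambda)$, and
$\rho_0=1/2$, $\rho_{1/2}\approx0.92$, $\rho_1=1$. The {\em egalitarian share}
of an agent is the fraction of her peak that she receives when these fractions
are made as equal as possible; with unit peaks it is her matching probability in
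the solution of~\cite{bm04}.

When the peaks are known, we construct a mechanism that no coalition can
manipulate by hiding and inventing links, and that gives an agent with
egalitarian share $\lambda$ at least the fraction
$g_c(\lambda)\ge\rho_c\lambda$ of her peak (Theorem~\ref{th:main}). It moves at
least $\rho_c$ times the maximum flow. We then show that, among link group
strategyproof mechanisms that are anonymous and treat the two sides alike, the
guarantee $g_c(\lambda)$ cannot be improved at any rational $\lambda\in(0,1]$,
even with unit peaks (Theorem~\ref{th:opt}). If $c>0$, an arbitrarily small
perturbation of the mechanism also excludes coalitions in which some members are
merely indifferent (Corollary~\ref{cor:strict}). When the peaks are private, the
gradual trade-off is replaced by a threshold (Theorem~\ref{th:private}). For
$c\ge1$ the mechanism of Bochet et al.\ withstands joint misreports of peaks and
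links by any coalition. For $c<1$, with three or more agents on each side,
anonymity, peak strategyproofness and link group strategyproofness are
incompatible with any positive guarantee on the volume of trade.

The closest earlier results are those of~\cite{bm04,cs11} described above. A
later note of Chandramouli and Sethuraman~\cite{cs20} states that an egalitarian
mechanism for general networks is link group strategyproof against strict
improvements; for coalitions that only hide links, Theorem~\ref{th:private}(a)
overlaps with that statement. With strict preferences, Bade~\cite{bade16} shows
that group strategyproofness, ex post efficiency and equal treatment are
incompatible in random assignment, and Kuwahara and Sugano~\cite{ks26} find how
much {\em stability} two-sided group strategyproofness costs. Measuring an
incentive requirement by the fraction of the optimum that it leaves is the
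approach of Procaccia and Tennenholtz~\cite{pt13}, which Dughmi and
Ghosh~\cite{dg10} apply to individual agents with private links. The idea of
withholding part of a fair allocation in order to correct incentives appears in
the partial allocation mechanism of Cole, Gkatzelis and Goel~\cite{cgg13}.
Finally, our mechanism is built on a classical decomposition, the one behind
Megiddo's lexicographically optimal flows~\cite{meg74}, Fujishige's quadratic
program~\cite{fuj80}, and the matching skeleton of Goel, Kapralov and
Khanna~\cite{gkk12}. What we add is the amount to withhold in each part of the
decomposition, a counting argument showing that this amount deters every
coalition, and a chain of manipulations showing that a symmetric mechanism
cannot always withhold less.

\section{Models and Notation}
\label{s:model}

The set of agents is $V=S\cup D$, where $S$ contains the suppliers and $D$ the
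demanders. Agent $v$ has a peak $p_v>0$ and {\em accepts} some of the agents on
the other side. The graph $G$ has a link $uv$ when $u$ and $v$ accept each
other, and $(G,p)$ is called a {\em problem}. A flow is a vector
$\varphi\in\mathbb{R}_+^G$. It gives agent $v$ the allocation
$x_v(\varphi)=\sum_u\varphi_{uv}$, and it is {\em feasible} if
$x_v(\varphi)\le p_v$ for all $v$. Agent $v$ is {\em rationed} if $x_v<p_v$, and
her {\em fill rate} is $x_v/p_v$. The {\em volume} of $\varphi$ is
$\sum_{uv\in G}\varphi_{uv}$, and a {\em maximum flow} is a feasible flow of
largest volume. For $X\subseteq V$ we write $x(X)$ and $p(X)$ for the sums of
$x_v$ and $p_v$ over $X$.

A {\em mechanism} assigns a feasible flow to each problem. As in~\cite{cs11}, it
sees only the reported peaks and the graph of mutually reported links. It is
{\em anonymous} if renaming the agents within each side renames the flow in the
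same way. It is {\em symmetric} if, in addition, this holds for renamings that
exchange the two sides when $|S|=|D|$.

Suppose that the members of a coalition $T\subseteq V$ misreport, so that the
mechanism sees $(G',p')$ in place of $(G,p)$. Then $p'_v=p_v$ for $v\notin T$,
and every pair on which $G$ and $G'$ differ has an end in $T$. We call the links
of $G'\cap G$ {\em genuine} and those of $G'\setminus G$ {\em sham}. The
commodity can move only along genuine links.\footnote{This convention is forced
when $c<1$. Take two suppliers and two demanders with unit peaks, arranged in a
cycle in which each accepts only the next. They have no links. If all four
report both neighbors, an anonymous mechanism puts a common amount $f$ on the
four links. If an agent benefited from a transfer that only she accepts, each of
them would gain $(1-c)f$, so we would need $f=0$.} Let $r_u$ be the flow on the
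genuine links at $u$, and let $z_u$ be the flow assigned between $u$ and agents
whom she does not accept. Her payoff is
\[
w_u(r_u)-c\,z_u .
\]
Here $w_u$ is single-peaked: $w_u(r)=r$ for $r\le p_u$, and $w_u$ is an
arbitrary strictly decreasing function on $[p_u,\infty)$. With unit peaks this
is the expected utility of an agent who values a genuine match at $1$, no match
at $0$, and an assignment to an unacceptable partner at $-c$. If everyone is
truthful, the payoff of $u$ is $x_u$. We use the following observation
repeatedly. If a sham link joins $u\in T$ to $v\notin T$, then $v$ accepts $u$,
because she reports truthfully. Hence $u$ does not accept $v$, and the flow on
this link counts towards $z_u$.

A mechanism is {\em link group strategyproof at cost $c$} if no nonempty
coalition can ever strictly raise the payoffs of all its members by
misreporting whom they accept. It is {\em group strategyproof at cost $c$} if
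this remains true when they may misreport their peaks as well. It is {\em peak
strategyproof} if no single agent can raise her payoff by misreporting only her
peak. These properties are required for all choices of the functions $w_u$.
Protection at cost $c$ clearly extends to agents whose costs are larger than
$c$, whether or not these costs are equal. Coalitions with indifferent members
are treated in \S\ref{ss:weak}.

The following example shows the kind of manipulation we must prevent; an example
of this size, with the same conclusion, is due to Bogomolnaia and
Moulin~\cite{bm04}. All peaks are $1$ and $c=0$. Suppliers $1,2,3$ are linked
only to demander $0'$, and demanders $1',2',3'$ only to supplier $0$. An
anonymous mechanism gives each of these six agents at most $1/3$. Suppose that
$3'$ also accepts $1$ and $2$, and that $3$ also accepts $1'$ and $2'$. Let
$1,2$ pretend to accept $3'$, and let $1',2'$ pretend to accept $3$. The
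reported graph has a perfect matching, so a maximum flow gives every agent one
unit. The graph is also invariant under the renaming $0\leftrightarrow3$,
$0'\leftrightarrow3'$, so under an anonymous mechanism exactly half of each
liar's allocation is genuine. If the mechanism is efficient, all four liars
obtain $1/2$.

We consider two models. In the first the peaks are known, or at least cannot be
overstated; it contains the random matching problem. In the second the peaks are
private.

\section{The Model with Known Peaks}

Throughout this section $0\le c\le1$. For larger costs one can use the mechanism
for $c=1$, which already chooses a maximum flow.

\subsection{Levels}
\label{ss:levels}

Given a problem $(G,p)$, minimize
\[
F(\psi)=\sum_{v\in V}\frac{\left(x_v(\psi)-p_v/2\right)^2}{p_v}
\]
over all $\psi\in\mathbb{R}_+^G$. The minimizers form a nonempty compact convex
set, and by strict convexity they all give the same allocation. The {\em base
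flow} $\psi$ is the minimizer of least Euclidean norm; this choice serves only
to make it invariant under renaming. The {\em level} of agent $v$ is
$\pi_v=x_v(\psi)/p_v$.

\begin{lemma}
\label{lem:levels}
Every link $uv$ of $G$ satisfies $\pi_u+\pi_v\ge1$, with equality if
$\psi_{uv}>0$. An agent without links has level $0$, and every other agent has a
level in $(0,1)$.
\end{lemma}

\noindent
{\bf Proof.}
We have $\partial F/\partial\psi_{uv}=2(\pi_u+\pi_v-1)$, so the first sentence
is the first-order condition for a minimum. If $\pi_v>0$, then $\psi_{uv}>0$ for
some $u$; then $\pi_u>0$ and $\pi_v=1-\pi_u<1$. So all levels are below $1$, and
the inequality $\pi_u+\pi_v\ge1$ shows that both ends of a link have positive
levels.
\qed

\bigskip

The vector $\lambda$ of {\em egalitarian shares} is the feasible vector of fill
rates that is lexicographically largest when its entries are sorted in
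increasing order. With unit peaks it is the egalitarian allocation
of~\cite{bm04,bims12}. With unequal peaks it equalizes fill rates, whereas the
mechanism of Bochet et al., to which we return in \S\ref{s:private}, equalizes
amounts. The next lemma expresses the usual bottleneck
decomposition~\cite{meg74,fuj80} in terms of levels.

\begin{lemma}
\label{lem:egal}
The egalitarian shares are $\lambda_v=\min\{1,\pi_v/(1-\pi_v)\}$. They are the
fill rates of the flow $\varphi^*_{uv}=\psi_{uv}/\max\{\pi_u,\pi_v\}$, which is
a maximum flow.
\end{lemma}

\noindent
{\bf Proof.}
If $\psi_{uv}>0$, then $\max\{\pi_u,\pi_v\}=\max\{1-\pi_v,\pi_v\}$. So the
allocation $x^*$ of $\varphi^*$ has the stated fill rates, and $\varphi^*$ is
feasible. For $t<1/2$ let $L_t=\{v:\pi_v\le t\}$ and $H_t=\{v:\pi_v\ge1-t\}$.
Every link with an end in $L_t$ has its other end in $H_t$. Under $\varphi^*$
the agents of $H_t$ are at their peaks and trade only with $L_t$. Hence every
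feasible allocation $x$ satisfies
\begin{equation}
\label{eq:bottleneck}
x(L_t)\;\le\;p(H_t)\;=\;x^*(L_t).
\end{equation}
For $t$ close enough to $1/2$, all agents outside $L_t$ are at their peaks under
$x^*$. Thus $x(V)\le x^*(V)$, and $\varphi^*$ is a maximum flow.

Now suppose that the sorted fill rates of $x$ are lexicographically at least
those of $x^*$. Consider the levels $t<1/2$ in increasing order, and assume that
$x$ and $x^*$ agree on all agents of level below $t$. Deleting these common
entries preserves the comparison, so every remaining agent has fill rate at
least $t/(1-t)$ under $x$. By (\ref{eq:bottleneck}), $x$ and $x^*$ then agree on
the agents of level $t$. At the end only agents of level at least $1/2$ remain,
and the same comparison gives them fill rate $1$ under $x$. So $x=x^*$.
\qed

\subsection{The Damped Egalitarian Mechanism}

Let $t_c=c/(1+c)$. Define a multiplier $m$ on $(0,1)$ by
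\[
m(t)=
\begin{cases}
1/(1-t), & 0<t\le t_c,\\
K_c\,t^{\,c}, & t_c< t\le 1/2,\\
m(1-t), & 1/2<t<1.
\end{cases}
\]
As $K_c\,t_c^{\,c}=1+c=1/(1-t_c)$, the function $m$ is continuous. The {\em
damped egalitarian mechanism} $M_c$ chooses the flow
\[
\varphi_{uv}=m(\pi_u)\,\psi_{uv}.
\]
It does not matter which end of the link is called $u$, since $\pi_u+\pi_v=1$
whenever $\psi_{uv}>0$. The mechanism $M_0$ chooses the base flow itself, and
$M_1$ chooses $\varphi^*$. We need two properties of the multiplier.

\begin{lemma}
\label{lem:m}
On the interval $(0,1)$:
\begin{itemize}
\item[(a)] $(1-t)\,m(t)$ is nonincreasing, $t\,m(t)$ is nondecreasing, and both
are at most $1$;
\item[(b)] $m(t)/t^{c}$ is nonincreasing.
\end{itemize}
\end{lemma}

\noindent
{\bf Proof.}
For $c=0$ we have $m\equiv1$, so let $c>0$. The function $t^c(1-t)$ increases on
$(0,t_c]$ and decreases on $[t_c,1)$. Also, $m$ is nondecreasing on $(0,1/2]$,
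and therefore nonincreasing on $[1/2,1)$. Now $(1-t)m(t)$ equals $1$ on
$(0,t_c]$, equals $K_c\,t^c(1-t)$ on $[t_c,1/2]$, and is a product of positive
nonincreasing functions on $[1/2,1)$. This proves the claims about $(1-t)m(t)$,
and those about $t\,m(t)$ follow on replacing $t$ by $1-t$. On the same three
intervals, $m(t)/t^c$ equals $1/(t^c(1-t))$, is constant, and is a product of
positive nonincreasing functions. This proves (b).
\qed

\subsection{Group Strategyproofness}

\begin{theorem}
\label{th:main}
Let $0\le c\le1$. Then $M_c$ is a symmetric mechanism with the following
properties.
\begin{itemize}
\item[(a)] It gives each agent $v$ a fill rate of at least
$g_c(\lambda_v)\ge\rho_c\lambda_v$, and its volume is at least $\rho_c$ times
that of a maximum flow.
\item[(b)] It is link group strategyproof at cost $c$. This remains true if the
members of a coalition may also understate their peaks.
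\end{itemize}
\end{theorem}

To see the idea, take $c=0$ and unit peaks. On a complete bipartite graph with
$N$ agents in all, the base flow is $1/N$ on every link, however the agents are
divided between the sides. So an agent gets more from her genuine partners only
if the part of the market she belongs to becomes smaller. An accomplice can
remove one of her competitors, but only by taking that competitor into his own
part, and the parts cannot all shrink at once. In the example of
\S\ref{s:model}, each liar obtains $1/4$ both before and after the deviation.
The next lemma carries out this count for arbitrary graphs.

Let $T$ be a nonempty coalition whose reports turn $(G,p)$ into $(G',p')$. Let
$\psi,\pi$ and $\psi',\pi'$ be the base flows and levels of the two problems.
For $u\in T$, let $a_u$ be the total of $\psi'$ on the genuine links at $u$, and
let $b_u$ be its total on the sham links that join $u$ to agents outside $T$.

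\begin{lemma}
\label{lem:count}
It is impossible that every $u\in T$ satisfies both $\pi'_u>\pi_u>0$ and
\begin{equation}
\label{eq:star}
\frac{1-\pi_u}{\pi_u}\,a_u-b_u\;>\;p_u\,(1-\pi'_u).
\end{equation}
\end{lemma}

\noindent
{\bf Proof.}
Suppose that they all do. Let
\[
A=\{v:\pi'_v>\pi_v\},\qquad B=\{v:\pi'_v<\pi_v\}.
\]
Then $T\subseteq A$, so no agent of $B$ is in $T$. For $v\in B$ put
$\kappa_v=\pi_v/(1-\pi_v)$. We compare $p(A)$ with $\sum_{v\in B}\kappa_vp_v$ in
two ways.

First consider $\psi$. Let $v\in B$ and $\psi_{uv}>0$, so that $\pi_u=1-\pi_v$.
We claim that $u\in A$. If $uv\in G'$, then $\pi'_u\ge1-\pi'_v>1-\pi_v=\pi_u$.
If $uv\notin G'$, then one end of $uv$ is in $T$, and that end must be $u$. This
proves the claim, and therefore
\begin{equation}
\label{eq:first}
\sum_{v\in B}\kappa_vp_v
\;=\;\sum_{v\in B}\frac{x_v(\psi)}{1-\pi_v}
\;=\;\sum_{v\in B}\;\sum_{u:\,\psi_{uv}>0}\frac{\psi_{uv}}{\pi_u}
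\;\le\;\sum_{u\in A:\,\pi_u>0}\frac{x_u(\psi)}{\pi_u}
\;\le\;p(A).
\end{equation}

Next consider $\psi'$. For each link $uv$ with $\psi'_{uv}>0$, give its end $u$
the weight
\[
q(u,v)=
\begin{cases}
\dfrac{1}{\pi'_u} & \text{if } u\in A\setminus T,\\[10pt]
\dfrac{1-\pi_u}{\pi_u\,(1-\pi'_u)} & \text{if $u\in T$ and $uv$ is genuine},\\[10pt]
-\dfrac{1}{1-\pi'_u} & \text{if $u\in T$, $v\notin T$ and $uv$ is sham},\\[10pt]
0 & \text{otherwise.}
\end{cases}
\]
The sum $\sum_v q(u,v)\psi'_{uv}$ equals $p'_u=p_u$ if $u\in A\setminus T$. It
exceeds $p_u$ if $u\in T$, by (\ref{eq:star}), and it is zero if $u\notin A$. As
$T$ is nonempty,
\begin{equation}
\label{eq:weights}
p(A)\;<\;\sum_{uv:\,\psi'_{uv}>0}\bigl(q(u,v)+q(v,u)\bigr)\,\psi'_{uv}.
\end{equation}
Every link in this sum satisfies $\pi'_u+\pi'_v=1$. There are three kinds of
link.
\begin{itemize}
\item
A sham link has an end $u\in T$. If also $v\in T$, both weights are zero.
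Otherwise $q(u,v)=-1/\pi'_v$, while $q(v,u)$ is $0$ or $1/\pi'_v$. In either
case the link contributes at most zero.
\item
A genuine link with no end in $A$ contributes zero.
\item
A genuine link with an end $u\in A$ satisfies
$\pi'_v=1-\pi'_u<1-\pi_u\le\pi_v$. Hence $v\in B$ and $q(v,u)=0$. Moreover
\[
q(u,v)=\frac{s}{1-s}\cdot\frac{1}{\pi'_v},
\]
where $s=1-\pi_u$ if $u\in T$ and $s=\pi'_v$ if $u\notin T$. In both cases
$s\le\pi_v$, and so $q(u,v)\le\kappa_v/\pi'_v$.
\end{itemize}
Group the links of the third kind by their end in $B$. Then (\ref{eq:weights})
gives
\[
p(A)\;<\;\sum_{v\in B:\,\pi'_v>0}\kappa_v\,\frac{x_v(\psi')}{\pi'_v}
\;\le\;\sum_{v\in B}\kappa_vp'_v\;=\;\sum_{v\in B}\kappa_vp_v,
\]
which contradicts (\ref{eq:first}).
\qed

\bigskip

\noindent
{\bf Proof of Theorem~\ref{th:main}.}
The definition of $M_c$ uses neither the names of the agents nor their sides, so
$M_c$ is symmetric. An agent without links has share $0$ and receives nothing.
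Any other agent $v$ has fill rate $\pi_v\,m(\pi_v)$. By Lemma~\ref{lem:m}(a)
this is at most $1$, so the flow is feasible.

If $0<\pi_v\le1/2$, then $\pi_v=\lambda_v/(1+\lambda_v)$ by
Lemma~\ref{lem:egal}, and (\ref{eq:g}) shows that the fill rate is exactly
$g_c(\lambda_v)$. In this case
\[
g_c(\lambda_v)/\lambda_v=(1-\pi_v)\,m(\pi_v)\ge\tfrac12\,m(\tfrac12)=\rho_c .
\]
If $\pi_v>1/2$, then $\lambda_v=1$ and the fill rate is at least
$\frac12m(\frac12)=g_c(1)=\rho_c$. So every agent receives at least $\rho_c$
times her allocation under the maximum flow $\varphi^*$. Summing over the agents
completes the proof of (a).

For (b), suppose that every member of a nonempty coalition $T$ strictly gains,
where $p'\le p$. We verify the conditions of Lemma~\ref{lem:count}. Fix $u\in T$
and write
\[
t=\pi_u,\qquad t'=\pi'_u,\qquad a=a_u/p_u,\qquad b=b_u/p_u .
\]
Since $u$ gains, she has a genuine link, so $t$ and $t'$ lie in $(0,1)$. Since
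$p'_u\le p_u$, we have $a+b\le t'$. After the deviation $r_u=m(t')a_u\le p_u$
and $z_u\ge m(t')b_u$. Her gain therefore implies
\begin{equation}
\label{eq:gain}
m(t')\,(a-cb)\;>\;t\,m(t).
\end{equation}
In particular $t'm(t')>t\,m(t)$, and so $t'>t$ by Lemma~\ref{lem:m}(a).

Suppose that (\ref{eq:star}) fails for $u$. Then $(a,b)$ lies in the set defined
by
\[
a\ge0,\qquad b\ge0,\qquad a+b\le t',\qquad \frac{1-t}{t}\,a-b\le1-t'.
\]
This is the quadrilateral with vertices
\[
(0,0),\qquad (0,t'),\qquad (t,\,t'-t),\qquad
\Bigl(\frac{t(1-t')}{1-t},\,0\Bigr).
\]
The left side of (\ref{eq:gain}) is linear in $(a,b)$, and it is at most zero at
the first two vertices. At the third it equals
\[
t\,m(t')\bigl(1-c\,(t'/t-1)\bigr)\;\le\;t\,m(t')\,(t'/t)^{-c}\;\le\;t\,m(t).
\]
Here the first inequality holds because the convex function $y\mapsto y^{-c}$
lies above its tangent at $y=1$, and the second is Lemma~\ref{lem:m}(b). At the
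fourth vertex it equals $t\,(1-t')m(t')/(1-t)$, which is at most $t\,m(t)$ by
Lemma~\ref{lem:m}(a). So (\ref{eq:gain}) fails on the whole quadrilateral, a
contradiction. Hence every $u\in T$ satisfies $\pi'_u>\pi_u>0$ and
(\ref{eq:star}), which Lemma~\ref{lem:count} rules out.
\qed

\bigskip

None of these proofs uses the fact that $G$ is bipartite, so the theorem also
holds for divisible exchange on an arbitrary graph. With unit peaks, the flow of
$M_0$ is still a lottery over matchings. Indeed, a component of its support is
either bipartite, with levels $t$ and $1-t$ on its two sides, or has all levels
equal to $1/2$. In the second case an odd set of $k\ge3$ agents spans a flow of
at most $k/4\le(k-1)/2$, so Edmonds' description of the matching polytope by
degree and odd-set inequalities~\cite{edm65} applies. Thus, for the pairwise
exchange model of Roth, S\"onmez and \"Unver~\cite{rsu05}, $M_0$ is an anonymous
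lottery that is link group strategyproof at cost $0$, and its expected size is
at least half that of a maximum matching.

\subsection{Optimality}

We now show that no symmetric mechanism can promise more. The proof uses a long
chain of small manipulations, each of which turns one competitor on each side
into a sham partner.

\begin{theorem}
\label{th:opt}
Let $0\le c\le1$, let $\lambda\in(0,1]$ be rational, and let $\varepsilon>0$.
There is a problem with unit peaks, and an agent in it with egalitarian share
$\lambda$, who receives at most $g_c(\lambda)+\varepsilon$ under every symmetric
mechanism that is link group strategyproof at cost $c$. Consequently $\rho_c$ is
the largest fraction of the egalitarian shares that such mechanisms can
guarantee in markets of all sizes.
\end{theorem}

\noindent
{\bf Proof.}
Index the suppliers by $1,\ldots,n$, and the demanders likewise. For
$1\le k<n$, let $G_k$ link supplier $i$ to demander $j$ if and only if $i\ne j$
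and $\min\{i,j\}\le k$. Call the agents of index at most $k$ the {\em hubs} of
$G_k$, and call the others {\em ordinary}. The graph is invariant under
exchanging the sides, and under applying to both sides a permutation of the
indices that preserves $\{1,\ldots,k\}$. A symmetric mechanism therefore puts a
common amount $f_k$ on all links between a hub and an ordinary agent. An
ordinary agent receives $kf_k$. Each hub has $n-k$ ordinary neighbors, so
\begin{equation}
\label{eq:cap}
f_k\le\frac1{n-k}.
\end{equation}
If $k\le n/2$, an ordinary agent has egalitarian share $k/(n-k)$: the $n-k$
ordinary agents on a side can receive at most $k$ in total, and the flow
$1/(n-k)$ on each of their links divides this total equally and puts every hub
at her peak.

Let $k\le n-2$. Suppose that each agent of index at most $k+1$ accepts all
agents on the other side whose index differs from hers, and that the remaining
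agents accept only the hubs of $G_k$. The true graph is then $G_k$. Let every
agent of index greater than $k+1$ pretend to accept the agent of index $k+1$ on
the other side. The reported graph is $G_{k+1}$. Each liar now has $k$ genuine
links and one sham link, each carrying $f_{k+1}$. All the liars have the same
payoff, so link group strategyproofness requires
\begin{equation}
\label{eq:chain}
(k-c)\,f_{k+1}\;\le\;k\,f_k .
\end{equation}

Put $t=\lambda/(1+\lambda)\le1/2$, and let $n\to\infty$ through the values for
which $k=tn$ is an integer. An ordinary agent of $G_k$ has share $\lambda$. If
$\lambda\le c$, then $kf_k\le\lambda=g_c(\lambda)$ by (\ref{eq:cap}). Otherwise
$c<1$ and $t>t_c$. Let $k_0=\max\{1,\lfloor t_cn\rfloor\}\le k$. Applying
(\ref{eq:cap}) at $k_0$, and (\ref{eq:chain}) from there on, we get
\[
kf_k\;\le\;\frac{k}{n-k_0}\prod_{\ell=k_0}^{k-1}\frac{\ell}{\ell-c}.
\]
If $c=0$, the right side is $k/(n-1)$, which tends to $t=g_0(\lambda)$. If
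$c>0$, then $k_0/n\to t_c>0$ and $\ln(\ell/(\ell-c))=c/\ell+O(\ell^{-2})$. So
the right side tends to
\[
\frac{t}{1-t_c}\left(\frac{t}{t_c}\right)^{c}=K_c\,t^{1+c}=g_c(\lambda).
\]
These bounds do not depend on the mechanism, so $G_k$ is the required problem
once $n$ is large. The last sentence of the theorem follows from the case
$\lambda=1$ and Theorem~\ref{th:main}.
\qed

\bigskip

The same graphs bound the volume. For $n=2k$ a maximum flow in $G_k$ has volume
$n$, and none uses a link between two hubs. If each ordinary agent receives $y$,
the links at ordinary agents carry $ny$ in total, and the links between hubs
carry at most $k(1-y)$. So a symmetric mechanism that is link group
strategyproof at cost $c$ cannot guarantee more than the fraction $(1+\rho_c)/2$
of the maximum volume in markets of all sizes. If it uses only links that carry
flow in some maximum flow, as $M_c$ does, it cannot guarantee more than
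$\rho_c$.

\subsection{Coalitions with Indifferent Members}
\label{ss:weak}

Chandramouli and Sethuraman~\cite{cs11} work with a more demanding requirement,
which also excludes deviations where some members gain and the rest are
indifferent.\footnote{Theorem~4 of~\cite{cs11} asserts that the mechanism of
Bochet et al.\ meets this requirement when suppliers alone misreport links. With
unequal peaks this is not so. Let three suppliers have peaks $(1,10,10)$ and two
demanders have peaks $(6,2)$. Link supplier $1$ to both demanders, supplier $2$
to the first, and supplier $3$ to the second. The suppliers receive $(1,5,2)$.
If supplier $1$ hides her link to the first demander, they receive $(1,6,1)$. We
do not use that theorem.} If lying has any positive cost, this requirement can
be met with an arbitrarily small further loss.

\begin{corollary}
\label{cor:strict}
Let the peaks be known, $0<c\le1$ and $0<\varepsilon<1$. There is a symmetric
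mechanism that gives each agent $v$ a fill rate of at least
$(1-\varepsilon)g_c(\lambda_v)$, and under which every misreport of links that
changes the graph makes some agent who misreports strictly worse off.
\end{corollary}

\noindent
{\bf Proof.}
Let $U$ be the mechanism that puts $\min_v p_v/|V|$ on every reported link, and
use $(1-\varepsilon)M_c+\varepsilon U$. This mechanism is symmetric and has the
stated fill rates. Consider a misreport with $G'\ne G$. Let $T$ consist of the
agents who omit one of their neighbors in $G$, or who have a neighbor in $G'$
whom they do not accept. Every pair on which $G$ and $G'$ differ has an end in
$T$, so $T$ is nonempty. The members of $T$ can also produce $G'$ on their own,
by reporting exactly their neighbors in $G'$.

Under $U$ every member of $T$ strictly loses: she acquires no genuine link, and
she either loses one or pays for a sham link. No allocation exceeds a peak, so
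payoffs are linear in the flow. If no member of $T$ were worse off under the
mixture, all of them would strictly gain under $M_c$, contrary to
Theorem~\ref{th:main}.
\qed

\bigskip

In particular, an agent cannot affect the others through her link report without
lowering her own payoff. This is a form of the non-bossiness sought
in~\cite{cs11}, for known peaks.

The assumption $c>0$ is needed, by an argument in the style of Immorlica,
Mahdian and Mirrokni~\cite{imm08}. Let $c=0$, and consider an anonymous
mechanism that meets the more demanding requirement. With unit peaks, let $H$
have $k^2$ demanders, each linked to $k$ common suppliers and to one supplier of
her own. Suppose that all but one of these demanders, and their own suppliers,
in truth accept nobody. The true graph is then a star, in which the remaining
demander's own supplier receives at most $1/(k+1)$. The idle agents lose nothing
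by reporting $H$, so that supplier receives at most $1/(k+1)$ in $H$ as well. By
anonymity the volume in $H$ is at most $k+k^2/(k+1)<2k$, whereas the maximum
volume is $k^2$.

\section{The Model with Private Peaks}
\label{s:private}

\subsection{Egalitarian Flows}

An agent who can overstate her peak can manipulate $M_c$, so we return to the
mechanism of Bochet et al.~\cite{bims12}. They show that among the allocations
of maximum flows there is one that Lorenz dominates all the others. We call a
flow with this allocation an {\em egalitarian flow}. The egalitarian mechanism
may choose any such flow. Its flows admit potentials that play the part of the
levels of \S\ref{ss:levels}. Define a nondecreasing function $\theta$ on
$[-1,1]$ by $\theta(\omega)=-\ln(-\omega)$ for $\omega<0$ and
$\theta(\omega)=\infty$ for $\omega\ge0$.

\begin{lemma}
\label{lem:pot}
Let $\varphi$ be an egalitarian flow for $(G,p)$, with allocation $x$. There are
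numbers $\omega_v\in[-1,1]$ such that $x_v=\min\{p_v,\theta(\omega_v)\}$ for
every agent $v$, and $\omega_u+\omega_v\ge0$ for every link $uv$, with equality
if $\varphi_{uv}>0$.
\end{lemma}

\noindent
{\bf Proof.}
Draw an arc from supplier $i$ to demander $j$ for each link $ij$, and add the
reverse arc if $\varphi_{ij}>0$. Every agent is considered to reach herself. Let
$\alpha(v)$ be the least allocation of a rationed supplier who reaches $v$, and
let $\beta(v)$ be the least allocation of a rationed demander whom $v$ reaches.
A minimum over the empty set is $\infty$. A maximum flow has no augmenting path,
so at most one of $\alpha(v)$ and $\beta(v)$ is finite.

If a rationed supplier $i$ reaches a supplier $k$, then $x_k\le x_i$. Otherwise
a small shift along the path would move some allocation from $k$ to the poorer
agent $i$, leaving all other allocations unchanged, contrary to Lorenz
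dominance. Thus $x_k\le\alpha(k)$ for every supplier $k$, with equality if $k$
is rationed; that is, $x_k=\min\{p_k,\alpha(k)\}$. In the same way
$x_j=\min\{p_j,\beta(j)\}$ for every demander $j$.

Put $h(v)=e^{-\beta(v)}-e^{-\alpha(v)}$. Along an arc $\alpha$ cannot increase
and $\beta$ cannot decrease, so $h$ cannot increase. Set $\omega_i=h(i)$ for
suppliers and $\omega_j=-h(j)$ for demanders. The conditions on the links
follow, and $\theta(\omega_i)=\alpha(i)$ and $\theta(\omega_j)=\beta(j)$.
\qed

\subsection{Group Strategyproofness}

\begin{theorem}
\label{th:private}
\mbox{}
\begin{itemize}
\item[(a)] If $c\ge1$, the egalitarian mechanism is group strategyproof at cost
$c$: no coalition can make all its members strictly better off by misreporting
peaks and links.
\item[(b)] Let $0\le c<1$, $|S|\ge3$, $|D|\ge3$ and $\rho>0$. No anonymous
mechanism is peak strategyproof, is link group strategyproof at cost $c$, and
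always achieves at least $\rho$ times the maximum volume.
\end{itemize}
\end{theorem}

\noindent
{\bf Proof.}
(a) Suppose that every member of a nonempty coalition $T$ strictly gains. Let
$\varphi,x,\omega$ be the flow, the allocation and the potentials under truthful
reports, and let $\varphi',x',\omega'$ be those after the deviation. For every
agent $u$ let $r_u$ be her genuine flow under $\varphi'$. For $u\in T$ let $b_u$
be the total of $\varphi'$ on the sham links that join $u$ to agents outside
$T$. The payoff of $u\in T$ is at most $\min\{r_u,p_u\}-b_u$, so
\[
x_u<p_u\qquad\text{and}\qquad r_u-b_u>x_u .
\]
Hence $\theta(\omega'_u)\ge x'_u>x_u=\theta(\omega_u)$, and so
$\omega'_u>\omega_u$.

Let $A=\{v:\omega'_v>\omega_v\}\supseteq T$ and $B=\{v:\omega'_v<\omega_v\}$.
The agents outside $T$ report their true peaks, so $x'_v\ge x_v$ on
$A\setminus T$ and $x'_v\le x_v$ on $B$. As in the proof of
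Lemma~\ref{lem:count}, we make two observations.
\begin{itemize}
\item
If $v\in B$ and $\varphi_{uv}>0$, then $u\in A$. Indeed, either $uv\notin G'$
and $u\in T$, or $\omega'_u\ge-\omega'_v>-\omega_v=\omega_u$. Therefore
$x(B)\le x(A)$.
\item
If $u\in A$ and $uv$ is a genuine link with $\varphi'_{uv}>0$, then
$\omega'_v=-\omega'_u<-\omega_u\le\omega_v$, so $v\in B$. Therefore
$\sum_{u\in A}r_u\le x'(B)$.
\end{itemize}
The sham flow at the agents outside $T$ adds up to $\sum_{u\in T}b_u$. Thus
\[
x'(B)\;\ge\;\sum_{u\in A}r_u\;\ge\;\sum_{u\in T}(r_u-b_u)+x'(A\setminus T)
\;>\;x(A)\;\ge\;x(B)\;\ge\;x'(B),
\]
a contradiction.

\medskip

(b) Suppose that such a mechanism exists. If a rationed agent $v$ raises her
reported peak, her allocation cannot increase. Otherwise she would gain,
provided that $w_v$ declines slowly enough beyond her peak. We draw two
conclusions, both valid whatever the rest of the graph may be.
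\begin{itemize}
\item[(i)]
{\em If a component of the graph is a single link $uv$ with $p_u=p_v=1$, then
this link carries one unit.} Suppose it carries less. Raise $p_u$ to a large
number $L$, and then raise $p_v$ to $L$. At each step the agent concerned is
rationed, so the link still carries less than one unit. The volume is then
bounded independently of $L$, while the maximum volume is at least $L$. This
contradicts the guarantee.
\item[(ii)]
{\em If a component consists of two links $uh$ and $vh$, with $p_u=p_h=1$ and
$p_v=1/2$, then $u$ receives at most $1/2$.} Otherwise $v$ receives less than
$1/2$. Raise $p_v$ to $1$. Then $v$ still receives less than $1/2$, and by
anonymity so does $u$. Hence $h$ receives less than $1$. Raise $p_h$ to $L$;
then $h$, and therefore $u$, receives less than $1$. Finally raise $p_u$ to $L$.
The link $uh$ still carries less than one unit, and we have the same
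contradiction as in (i).
\end{itemize}

Take suppliers $1,2,3$ and demanders $1',2',3'$; any further agents have no
links. Agents $3$ and $3'$ have peak $1/2$, and all others have peak $1$. Let
$H$ be the six-cycle with links
\[
(1,1'),\quad(2,2'),\quad(3,1'),\quad(3,2'),\quad(1,3'),\quad(2,3').
\]
This problem is invariant under the renaming $1\leftrightarrow2$,
$1'\leftrightarrow2'$. So the first two links carry a common amount $y$, and
each of the other four carries at most $1/4$. If $y<3/4$, then each of
$1,2,1',2'$ receives less than $1$. By (i), all four would gain by hiding their
links to $3$ and $3'$. Hence $y\ge3/4$.

Now suppose that every agent accepts exactly her neighbors in $H$, except that
$1$ does not accept $3'$ and $2'$ does not accept $3$. The true graph has two
components of the kind described in (ii), with centers $1'$ and $2$. So $1$ and
$2'$ each receive at most $1/2$. If they pretend to accept $3'$ and $3$
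respectively, the reported graph is $H$, and each of them obtains a payoff of at
least $3/4-c/4>1/2$. This contradicts link group strategyproofness.
\qed

\section{Conclusions}

With known peaks, a symmetric mechanism can protect against all link
manipulations that strictly benefit every member of a coalition, and still
guarantee each agent the fraction $\rho_c$ of her egalitarian share, but no
larger fraction. Three questions remain open. First, we have not determined the
best guarantee on total volume. For symmetric mechanisms it lies between
$\rho_c$ and $(1+\rho_c)/2$, and any improvement on $\rho_c$ must use links that
no maximum flow uses. Second, Theorem~\ref{th:opt} relies on the two sides being
treated alike. For mechanisms that are merely anonymous, and $c=0$, the example
of \S\ref{s:model} bounds the guaranteed fraction of the shares by $2/3$, and we
do not know whether $1/2$ can be exceeded. Third, it would be interesting to
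know whether Theorem~\ref{th:private}(b) holds without anonymity.

\end{document}
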